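# The Price of Corruption in Sparse Linear Contextual Bandits with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of corrupted reward and consumption feedback in sparse linear contextual bandits with knapsacks, assuming nothing about the learner's trajectory. Corruption is charged on the actions played. If the context law is only known to be well conditioned and light-tailed, the minimax regret for a corruption budget $\Gamma$ is $\widetilde\Theta(\sqrt T+T^{1/3}\Gamma^{2/3})$. For an unknown amount $C$, the optimal guarantee of a learner that accepts clean regret $N$ is $N+T(C/N)^2$. Whether corruption can instead be additive depends on the *selection defect* $k$ of the law, the number of directions in which conditioning on an event can destroy curvature. For large budgets the minimax regret is $\widetilde\Theta(\min\{k\Gamma,T^{1/3}\Gamma^{2/3}\})$. Well-conditioned log-concave laws, product laws and their mixtures have logarithmic defect. For these we give a polynomial-time algorithm with minimax-optimal regret $\widetilde O(\sqrt{KsT}+K\Gamma)$, for $K$ actions and sparsity $s$.

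## 1. Introduction

In a contextual bandit with knapsacks (CBwK), each action earns a reward and draws on finite budgets, and both effects must be learned. Wang, Li, Zong, Ma and Jiang (2026) study the case in which these effects are sparse linear functions of the context and an adversary corrupts both kinds of feedback.

Given a corruption bound $\Gamma$, they prove two guarantees. Under a *population design* assumption on the context law, forced exploration gives regret $\widetilde O(T^{2/3}+\Gamma T^{1/3})$. If the contexts collected for each action happen to be well conditioned, the regret is $\widetilde O(\sqrt T+\Gamma)$. They leave open whether these rates are optimal and whether the condition on the trajectory can be weakened.

That condition can conflict with low regret. Let the context consist of an intercept $x_1=1$ and independent signs, and let two actions have mean rewards $\frac12\pm\frac14x_2$. The first action is correct exactly when $x_2=x_1$. The curvature of its design along $e_1-e_2$ is therefore proportional to the fraction of its plays that are mistakes. Any algorithm with sublinear regret drives this curvature to zero.

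We therefore ask which context *laws* allow an additive cost of corruption, and what the cost is for the others. Table 1 gives the answers.

**Table 1.** Regret up to logarithms, with budgets proportional to $T$.

| Context law | Corruption information | Regret | Polynomial time | Lower bound |
|---|---|---|---|---|
| Population design | $\Gamma\ge C$ | $\sqrt T+T^{1/3}\Gamma^{2/3}$ | If $\Gamma\ge\sqrt T$ | Matching |
| Population design | None | $N+T(C/N)^2$, any $N\gtrsim\sqrt T$ | No | Matching |
| Defect $k$ | $\Gamma\ge\max\{C,T^{4/7}\}$ | $\min\{k\Gamma,T^{1/3}\Gamma^{2/3}\}$ | Yes | Matching |
| Logarithmic defect | $\Gamma\ge C$ | $\sqrt{KsT}+K\Gamma$ | Yes | Matching |
| Logarithmic defect | None | $\sqrt{KsT}+KC_Z$ | Yes | First term |

$C$ is the corruption of the played actions, and $C_Z\ge C$ charges the worst action in each round. The first three rows fix $K$, $s$ and the number of resources. The last two assume $T\gtrsim Ks^3$.

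### 1.1 Main Contributions

**1. The exact cost under population design.** Neither $\Gamma T^{1/3}$ nor $\Gamma$ is the right corruption term. The right term is $T^{1/3}\Gamma^{2/3}$. It comes from a quadratic tradeoff between clean regret and robustness, which one algorithm attains at all corruption levels at once (Theorems 4 and 6).

**2. A criterion for additive cost, with an efficient algorithm.** If the law has selection defect $k$, then *every* large subset of the contexts is well conditioned on sparse vectors after a computable correction of rank at most $2k$ (Theorem 1). We use this to reduce sparse regression under arbitrary selection to regression in $2k$ dimensions. Corruption then costs $\widetilde O(kK\Gamma)$ (Theorem 3), and the factors $k$ and $K$ are both necessary.

**3. Adaptation without recommendation coverage.** For unknown worst-action corruption, Wang et al. need a second trajectory condition, which relates recommendations to plays. Theorem 5 needs neither condition.

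**Relation to closest work.** We keep the protocol, benchmark, prices and stopping rule of Wang et al. (2026), and hence their feasibility guarantees. They state results in terms of $C_Z$, although their known-corruption proof uses $\Gamma$ only to bound $C$. Our upper bounds apply to their setting because $C\le C_Z$. Our corruption lower bounds concern $C$ only.

### 1.2 Related Work

**Sparse bandits and knapsacks.** Agrawal and Devanur (2016) combine linear confidence sets with resource prices. For clean sparse CBwK, Ma, Xia and Jiang (2023) obtain $T^{2/3}$ regret in general and $s\sqrt T$ under a diversity or margin condition. Such conditions are common without knapsacks too (Bastani and Bayati 2020; Lee, Hwang and Oh 2025). Sivakumar, Wu and Banerjee (2020) obtain a $\sqrt{KsT}$ rate after a warm start when each action's context receives its own Gaussian perturbation. Here the actions share one context, which may be discrete.

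**Corruption-robust bandits.** For played-action corruption, He et al. (2022) pay a factor of the ambient dimension and Ye et al. (2023) a factor of the eluder dimension. Regression-oracle methods pay order $\sqrt{CT}$ (see Qin and Zhang 2026). Bogunovic et al. (2021) show that an unknown budget can force linear regret, and Liu et al. (2024) separate the two corruption measures in dense linear bandits. Our lower bound combines a masking attack with the costly but informative observations of Hao, Lattimore and Wang (2020).

**Ill-conditioned sparse regression.** Kelner et al. (2023) treat a known covariance with few small eigenvalues, at a cost exponential in $s$ in either samples or time. We need an unknown, adaptively selected design and polynomial cost. Our construction uses the sampling argument of Schapire et al. (1998), the Fantope relaxation of Vu et al. (2013), and the greedy analysis of Shalev-Shwartz, Srebro and Zhang (2010). The weights in its last stage are due to He et al. (2022).

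**Exploration and adaptation.** Theorem 4 uses inverse-gap weighting (Foster and Rakhlin 2020), which Slivkins, Sankararaman and Foster (2023) combined with prices. Theorem 5 uses the layers of Lykouris, Mirrokni and Paes Leme (2018), with a base tolerance chosen as in Wei, Dann and Zimmert (2022).

## 2. Model, Feedback, and Benchmark

### 2.1 Interaction and Feedback

There are $T\ge2$ rounds and $m\ge1$ resources with budgets $0<B_i\le T$. The action set $\mathcal A_0$ contains $K$ actions and a null action with zero reward and consumption. Let $\mathcal F_{t-1}$ be the full history before round $t$, including unobserved quantities.

In round $t$, a context $x_t\in\mathbb R^d$ is drawn from an unknown law $\mathcal D$, independently of $\mathcal F_{t-1}$. Each non-null action has a clean reward and $m$ clean consumptions in $[0,1]$, which we call its *channels*. The adversary sees these values and replaces them by values in $[0,1]$. The learner then chooses $a_t$ using its past observations, $x_t$ and fresh randomness. It observes only the replaced values for $a_t$.

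**Assumption 1 (Sparse linear means).** Given $\mathcal F_{t-1}$ and $x_t$, the clean outcomes have means $r^0(a,x_t)$ and $b_i^0(a,x_t)$. Each mean has the form $\langle\theta^\star,x_t\rangle$, with its own $s$-sparse vector $\theta^\star$ of Euclidean norm $\|\theta^\star\|\le R$. The bounds $1\le s\le d$ and $R\ge1$ are known.

### 2.2 Benchmark and Corruption

Let $V^{\rm UB}$ be the largest value of $T\,\mathbb E\,r^0(a,x)$ over randomized rules $x\mapsto a$ with $T\,\mathbb E\,b_i^0(a,x)\le B_i$ for all $i$. The regret is
$$\operatorname{Reg}(T)=V^{\rm UB}-\mathbb E\sum_{t=1}^T r^0(a_t,x_t).$$

Fix $Z\ge\max\{1,V^{\rm UB}/\min_iB_i\}$, for example $Z=T/\min_iB_i$, and put $h=1+Z$. Let $c_t(a)$ be the absolute change in the reward of $a$ plus $Z$ times the largest absolute change in its consumptions. The *played* and *worst-action* corruptions are
$$C=\sum_tc_t(a_t),\qquad C_Z=\sum_t\max_ac_t(a).$$
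Wang et al. write $C_Z(T)$ for $C$. A supplied bound $\Gamma$ satisfies $C\le\Gamma$ on every realization.

### 2.3 Population Design and Selection Defect

**Assumption 2 (Population design).** For a known $\kappa\in(0,1]$, we have $\mathbb E\,xx^\top\succeq\kappa I$, and $\mathbb E\exp|\langle v,x\rangle|\le2$ for all unit vectors $v$.

After rescaling the contexts, this follows from the sub-Gaussian population-design assumption of Wang et al. Assumptions 1 and 2 hold throughout.

**Definition 1 (Selection defect).** For an integer $1\le k\le d$, the law $\mathcal D$ has *defect at most $k$* if, for every Borel set $A$ with $\mathcal D(A)\ge1/T$, the matrix $\mathbb E[xx^\top\mid x\in A]$ has at most $k$ eigenvalues below $\kappa$.

Every law has defect at most $d$. Many have far less.

**Proposition 1 (Laws with logarithmic defect).** Let $x$ consist of $k_0$ arbitrary coordinates, such as an intercept, followed by a vector $x'$. Suppose that, conditionally on some latent variable, $x'=v+Mz$, where $v$ and $M$ are fixed, $MM^\top\succeq\sigma^2I$, and $z$ has mean zero and identity covariance. If $\kappa/\sigma^2$ is below an absolute constant, then the defect is at most

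1. $k_0+O(\log T)$, if $z$ is log-concave;
2. $k_0+O(L^4\log T)$, if $z$ has independent coordinates with sub-Gaussian norms at most $L$.

**Notation.** Put $\ell=\lceil c_0\log(2dKmTR/\kappa)\rceil$ for a large absolute constant $c_0$, and $\rho=e^{-\ell}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$ and $1/\kappa$. The norm $\|v\|_{(q)}$ is the maximum of $\langle u,v\rangle$ over $q$-sparse unit vectors $u$. Polynomial time means polynomial in $d,K,m,T,1/\kappa$ and $\log R$, in real arithmetic.

## 3. Estimation and Primal–Dual Learning

Sections 3.1–3.3 assume a known defect bound $k$. Set
$$\mu=\frac\kappa{32},\quad \Lambda=17\ell^2,\quad i_0=\Big\lceil\frac{2\Lambda\ell}\mu\Big\rceil,\quad \chi=1+12k\ell i_0,\quad q=\chi^2s,\quad n_0=16+4\ell\Big\lceil\frac{512q^2\ell^5}{\kappa^2}\Big\rceil .$$
Thus $q=\widetilde O(k^2s)$ and $n_0=\widetilde O(k^4s^2)$. The proofs are in Appendix A.

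### 3.1 Curvature under Arbitrary Selection

**Theorem 1 (Low-rank repair of every selected design).** With probability at least $1-1/T$, the following holds for every $S\subseteq[T]$ of size $n\ge n_0$. Let $X$ have rows $x_t$, $t\in S$. From $X$ one can compute in polynomial time a matrix $U$ with at most $2k$ orthonormal columns such that
$$\mu\|v\|^2\le\tfrac1n\|Xv\|^2+\|U^\top v\|^2\le\Lambda\|v\|^2\qquad\text{for all $q$-sparse }v.\tag{1}$$

The event covers all subsets, so it does not matter how corruption, prices or stopping influence the selection.

### 3.2 Sparse Estimation up to a Subspace

By (1), the regression would be well conditioned if we also observed $z=U^\top\theta^\star$. We solve it for all possible $z$ at once. For responses $y\in[0,1]^n$, define
$$f_z(\theta)=\tfrac1{2n}\|y-X\theta\|^2+\tfrac12\|z-U^\top\theta\|^2,\qquad \mathcal L_y(\theta)=\big\|\tfrac1nX^\top(y-X\theta)\big\|_{(q)}.$$
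Let $\vartheta_J(z)$ minimize $f_z$ over vectors supported on $J$. This minimizer is affine in $z$, and so is the gradient there. Write coordinate $j$ of that gradient as $\langle\psi_j,(1,z)\rangle$.

**Procedure Pursuit$(y,p)$.** Start from $J=\varnothing$, repeat the following steps $i_0$ times, and return $J$.

1. Compute the vectors $\psi_j$ for the current $J$. Set $J'=\varnothing$ and $M=\rho I$.
2. While some $j\notin J'$ has $\psi_j^\top M^{-1}\psi_j>1/p$, add $j$ to $J'$ and add $\psi_j\psi_j^\top$ to $M$.
3. Replace $J$ by $J\cup J'$.

**Lemma 1 (One support serves every $z$).** Suppose (1) holds and $1\le p\le\chi s$. Then $|J|\le(\chi-1)p$, and every $p$-sparse $\theta$ with $\|\theta\|\le2R$ satisfies
$$\|\vartheta_J(U^\top\theta)-\theta\|\le\frac2\mu\mathcal L_y(\theta)+\frac1T .$$

A *refit* uses the procedure in two ways.

- For each channel, run Pursuit$(y,s)$. Let $\hat\theta$ minimize the convex function $\mathcal L_y$, to within $1/T$, over vectors of norm at most $R$ supported on the returned set.
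- Run Pursuit$(0,\chi s)$ once. The resulting map $\vartheta_J$ is linear. Let $\mathcal V$ be its range, and let the columns of $Q$ be an orthonormal basis of $\mathcal V$.

We will show that every channel's error $\theta^\star-\hat\theta$ lies near the same subspace $\mathcal V$, which has dimension at most $2k$. Sharing this subspace keeps the dependence on $m$ logarithmic.

### 3.3 Prediction Confidence

An *estimator* receives samples of one action. It refits when its sample count reaches $n=n_0,2n_0,4n_0,\dots$. Between refits it learns the component in $\mathcal V$ from the new samples. With $\phi_i=Q^\top x_i$ and $\alpha=\sqrt{k/n}$, it maintains
$$V=\rho I+\sum_i\omega_i\phi_i\phi_i^\top,\qquad \hat z=V^{-1}\sum_i\omega_i\phi_i\big(y_i-\langle\hat\theta,x_i\rangle\big),\qquad \omega_i=\min\{1,\alpha/u_i\}.$$
Here $u_i=\|\phi_i\|_{V^{-1}}$ is evaluated just before sample $i$ is added.

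The prediction at $x$ is $\langle\hat\theta+Q\hat z,x\rangle$, clipped to $[0,1]$. Its radius for allowance $\Gamma$ is
$$\beta^\Gamma(x)=\min\Big\{1,\ \ell\epsilon+\big(4\sqrt{k\ell}+\ell\sqrt n\,\epsilon+\alpha\Gamma\big)\|Q^\top x\|_{V^{-1}}\Big\},$$
where $\epsilon=D(\sqrt{q/n}+\Gamma/n)$ and $D=35\Lambda\ell^{3/2}/\mu^2$. Before the first refit, or if a refit fails, the prediction is zero and the radius is one.

**Theorem 2 (Confidence and cumulative width).** Consider at most $K\ell$ estimators, fed by any rules that decide before seeing the current outcome. With probability at least $1-1/T$, both statements below hold for all estimators and all $\Gamma\ge0$.

1. While the total absolute corruption in a channel's samples is at most $\Gamma$, its prediction at $x_t$ is within $\beta^\Gamma(x_t)$ of the clean mean.
2. For every $n'$, the radii at the first $n'$ samples, each evaluated before that sample is added, sum to at most $n_0+A_0\sqrt{n'}+A_1\Gamma$.

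The constants are $A_0=40D\ell^2\sqrt{kq}=\widetilde O(k^{3/2}\sqrt s)$ and $A_1=10\ell^3(D\sqrt k+k)=\widetilde O(k)$.

### 3.4 Prices and Stopping

All our algorithms use the prices and safety rule of Wang et al. Let $\Xi_{t,i}$ be the observed use of resource $i$ before round $t$, minus $(t-1)B_i/T$. The prices are
$$\lambda_{t,i}=\frac{\exp(\eta_0\Xi_{t,i})}{1+\sum_{i'}\exp(\eta_0\Xi_{t,i'})},\qquad \eta_0=\sqrt{\log(m+1)/T}.$$

A round is *active* if the observed use of every resource $i$ so far is at most $B_i-1$. In other rounds the learner plays null. Observed budgets are thus never exceeded, and clean consumption exceeds a budget by at most $C/Z$.

Define the score $F_t(a)=r^0(a,x_t)-Z\lambda_t^\top b^0(a,x_t)$. The gap is $g_t=\max_aF_t(a)-F_t(a_t)\le h$ in active rounds and $g_t=0$ otherwise. The next lemma restates the conversion of Wang et al. for played corruption.

**Lemma 2 (From gaps to regret).** For any rule that chooses the actions in active rounds,
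$$\operatorname{Reg}(T)\le\mathbb E\sum_tg_t+\mathbb E\,C+2Z\sqrt{T\log(m+1)}+Z .$$

## 4. Robust Learning with Known Corruption

### 4.1 Bounded Defect

**Algorithm 1.** Keep one estimator per non-null action and feed it every play of that action. Let $\hat F_t(a)$ be the score computed from its predictions, and put
$$w_t(a)=\beta^\Gamma(x_t)+Z\beta^{\Gamma/Z}(x_t).$$
Both quantities are zero for the null action. In each active round, play a maximizer of $\hat F_t(a)+w_t(a)$.

This is the optimistic rule of Wang et al. with our estimator. By Theorem 2 and Cauchy–Schwarz,
$$\sum_tw_t(a_t)\le\mathcal W_0+\mathcal W_1\Gamma,\qquad \mathcal W_0=h\big(Kn_0+A_0\sqrt{KT}\big),\quad \mathcal W_1=2KA_1.\tag{2}$$

**Theorem 3 (Additive corruption).** If the defect is at most $k$ and $C\le\Gamma$, then Algorithm 1 runs in polynomial time and
$$\operatorname{Reg}(T)\le\widetilde O\big(hk^{3/2}\sqrt{KsT}+hk^4Ks^2+kK\Gamma\big).$$

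### 4.2 Population Design Alone

Now assume no defect bound. Means lie in $[0,1]$, so Assumption 2 gives $\|\theta^\star\|\le\kappa^{-1/2}$. Let $\mathcal N$ be a $\rho$-net of the $s$-sparse vectors in that ball, consisting of such vectors, with $\log|\mathcal N|\le2s\ell$. Expert $\theta\in\mathcal N$ predicts $\langle\theta,x\rangle$ clipped to $[-1,2]$.

**Algorithm 2.** The input is an integer $N$. Set $\gamma=T/(hN)$, and proceed as follows in active rounds.

1. In the first $KN$ rounds, cycle through the non-null actions.
2. Afterwards, predict each channel of each action by averaging the experts with weights proportional to $\exp(-L_t(\theta)/8)$. Here $L_t(\theta)$ is the squared loss on all earlier samples of that channel.
3. Form the scores $\hat F_t$, and let $\hat a$ maximize them. Play each $a\ne\hat a$ with probability $1/\big(K+1+\gamma(\hat F_t(\hat a)-\hat F_t(a))\big)$, and play $\hat a$ otherwise.

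**Theorem 4 (Quadratic tradeoff).** For $\sqrt{msT}\le N\le T/K$, Algorithm 2 satisfies
$$\operatorname{Reg}(T)\le\widetilde O\Big(hKN+mT\,\frac{\mathbb E\,C^2}{N^2}\Big).$$

**Proof overview.** The warm start keeps every later prediction within about $C/N$ of the truth, apart from noise. A unit of corruption then adds only about $C/N$ to the cumulative squared error. That error is thus $C^2/N$ rather than the usual $C$, and inverse-gap weighting multiplies it by $T/N$.

**Corollary 1 (Known bound).** Given $\Gamma\ge C$, a suitable $N$ yields
$$\operatorname{Reg}(T)\le\widetilde O\big(hK\sqrt{msT}+h(mT)^{1/3}(K\Gamma)^{2/3}\big).$$
If $\Gamma\ge\sqrt T$, a polynomial-time variant has regret $\widetilde O\big(\operatorname{poly}(K,m,s,Z)\,T^{1/3}\Gamma^{2/3}\big)$.

Replacing $\Gamma$ by $\max\{\Gamma,\sqrt T\}$ gives $\widetilde O(T^{2/3}+T^{1/3}\Gamma^{2/3})$ in polynomial time for every $\Gamma$. This improves the forced-exploration bound of Wang et al. under their own assumptions. Appendix B contains the proofs.

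## 5. Adaptation to Unknown Corruption

Algorithm 2 uses no corruption bound, and Section 6 shows that its tradeoff is optimal. In particular, no algorithm is additive in an unknown $C$. The worst-action corruption $C_Z$ is different, because random subsampling dilutes it.

**Algorithm 3.** Keep layers $j=0,\dots,\bar j$, where $\bar j=\lceil\log_2T\rceil$. Each layer has its own estimators. It computes $\hat F^j_t$ and $w^j_t$ as in Algorithm 1, with allowance $\Gamma_0=2h\ell+\mathcal W_0/\mathcal W_1$. In each active round:

1. Set $\mathcal A^{\bar j+1}=\mathcal A_0$. For $j=\bar j,\dots,0$, set
$$\mathcal A^j=\Big\{a\in\mathcal A^{j+1}:\ \hat F_t^j(a)+w_t^j(a)\ge\max_{a'\in\mathcal A^{j+1}}\big[\hat F_t^j(a')-w_t^j(a')\big]\Big\}.$$
2. Draw a layer $j_t$, giving layer $j$ probability proportional to $2^{-j}$.
3. Play the action in $\mathcal A^{j_t}$ with the largest $w_t^{j_t}$. Feed the sample to layer $j_t$ only.

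**Theorem 5 (Unknown worst-action corruption).** If the defect is at most $k$, then Algorithm 3 runs in polynomial time and
$$\operatorname{Reg}(T)\le\widetilde O\big(hk^{3/2}\sqrt{KsT}+hk^4Ks^2+kK\,\mathbb E\,C_Z\big).$$

**Proof overview.** Rarely drawn layers receive little corruption, so their intervals are valid, and they restrict what the other layers may play. Elimination is redone at each context and price vector, so moving prices cause no difficulty. Appendix C gives the proof.

## 6. Lower Bounds and Minimax Rates

**Theorem 6 (Lower bounds).** Let $K\ge2$ and $s\ge3$. The following hold with $\kappa=1/32$, $R=3$, $Z=1$ and zero consumption, even if the learner knows $\mathcal D$.

1. Let $r\ge1$ be an integer and $T\ge32r$. There is a law on $\mathbb R^{r+2}$, hence of defect at most $r+2$, with the following property. For every $\Gamma>0$, every algorithm has either regret above $rK\Gamma/16$ on an uncorrupted instance, or regret at least $T/(1024r^2)$ on an instance with $C\le\Gamma$.
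2. If $T\ge Ks^2\log_2^2K$, every algorithm has regret $\Omega(\sqrt{KsT/\log K})$ on some uncorrupted instance whose context is an intercept followed by independent signs.

**Corollary 2 (Minimax rates).** Let $\kappa$ be a small absolute constant, $R=3$, $Z=O(1)$, $K\ge2$ and $s\ge3$. Let $T$ be large and $1\le\Gamma\le T/K$. Consider instances with $d\le T$ and $C\le\Gamma$.

1. For fixed $K,m,s$ and unrestricted defect, the minimax regret is $\widetilde\Theta(\sqrt T+T^{1/3}\Gamma^{2/3})$.
2. For fixed $K,m,s$, defect at most $k$ with $k\ge3$, and $\Gamma\ge T^{4/7}$, it is $\widetilde\Theta(\min\{k\Gamma,T^{1/3}\Gamma^{2/3}\})$.
3. For defect at most a large constant times $\log T$, and $T\ge Ks^3\log_2^2K$, it is $\widetilde\Theta(\sqrt{KsT}+K\Gamma)$.
4. Suppose an algorithm has regret at most $KN$ on all uncorrupted instances. If $N/\sqrt T\le\Gamma\le N$, it has regret $\Omega(T\Gamma^2/N^2)$ on some instance with $C\le\Gamma$.

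Parts 2 and 3 are attained in polynomial time. Part 4 matches Theorem 4 for fixed $m$. The proofs are in Appendix D.

## 7. Conclusion and Limitations

Population design alone reduces the cost of played corruption to $T^{1/3}\Gamma^{2/3}$ and no further. A small selection defect makes the cost additive and the optimal rate efficiently attainable, with no condition on the trajectory.

Several questions remain open. For polynomially large defect and $\Gamma<T^{4/7}$, our bounds need not match. Algorithm 2 enumerates a net of size $e^{O(s\ell)}$, and its efficient variant is optimal only for $\Gamma\ge\sqrt T$. We do not claim that the factor $kK$ in Theorem 5 is necessary. The algorithms need $s$, $\kappa$ and, where it is used, $k$. Their logarithmic factors are too large for practical use.

## Appendix A. Design, Confidence, and Cumulative Widths

### A.1 Concentration Facts

Each event used in Appendices A–C fails with probability $O(e^{-\ell/2})$, after any stated union over a net. Only $\operatorname{poly}(dKmT\ell)$ such events are used. For large $c_0$ they all hold with probability at least $1-1/T$, and we work on their intersection. The complement adds at most $h$ to $\mathbb E\sum_tg_t$.

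For one channel write $y=X\theta^\star+\eta+\zeta$, where $\eta$ is the clean noise and $\zeta$ is the corruption. Their entries lie in $[-1,1]$. Each noise term has mean zero given the past, the context and the learner's current randomization.

**(F1)** Let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities
$$\textstyle\sum Y_t\le2\sum\bar Y_t+u,\qquad \sum\bar Y_t\le2\sum Y_t+2u$$
fails with probability at most $e^{-u}$. This follows from the conditional bound $\mathbb E\,e^{\pm Y_t}\le\exp((e^{\pm1}-1)\bar Y_t)$.

**(F2)** If $v$ is determined before round $t$, then $|\langle v,x_t\rangle|\le\ell\|v\|$, by Assumption 2 and Markov's inequality. In particular $\|x_t\|_\infty\le\ell$.

**(F3)** For the first $n$ samples of a channel, $\|X^\top\eta/n\|_\infty\le\ell\sqrt{2\ell/n}$. This is Azuma's inequality, applied with the coordinates truncated at $\ell$.

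**(F4)** Fix any integer $q\ge1$. For all $q$-sparse unit vectors $v$, all $\zeta\in[-1,1]^T$ and all $S\subseteq[T]$ with $|S|\ge q^2$,
$$\sum_t|\zeta_t\langle v,x_t\rangle|\le2\ell(\|\zeta\|_1+q),\qquad \Big(\sum_{t\in S}\langle v,x_t\rangle^2\Big)^{1/2}\le4\ell\sqrt{|S|}.$$

To prove (F4), let $Y(v)=\sum_t(|\langle v,x_t\rangle|-\ell)_+$. Then $\mathbb E\,e^{Y(v)}\le(1+2e^{-\ell})^T\le2$. Take a $\frac12$-net of the unit sphere on each support, with at most $(5d)^q$ points in all. A union bound gives $Y(v)\le q\ell$ on the net. There the two left sides are at most $\ell\|\zeta\|_1+q\ell$ and $\ell\sqrt{|S|}+q\ell$. Both are seminorms of $v$, so passing from the net to the sphere costs a factor of two.

### A.2 Proof of Proposition 1

Suppose $\mathcal D(A)\ge1/T$ and $\mathbb E[xx^\top\mid A]$ has $k_0+r$ eigenvalues below $\kappa$, with $r\ge1$. Their eigenspace contains an $r$-dimensional subspace that vanishes on the first $k_0$ coordinates. So some matrix $P$ with $r$ orthonormal rows has $\mathbb E[\|Px'\|^2\mid A]<\kappa r$. By Markov's inequality,
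$$\Pr(\|Px'\|^2<2\kappa r)\ge1/(2T).\tag{3}$$

Condition on the latent variable. Write $PM=HO$, where $H=(PMM^\top P^\top)^{1/2}\succeq\sigma I$ and $O$ has orthonormal rows. The event in (3) puts $Oz$ in a fixed open ball of radius $\sqrt{2\kappa r}/\sigma$.

In case 1, $Oz$ is isotropic and log-concave in $\mathbb R^r$. By the slicing theorem (Klartag and Lehec 2025), its density is at most $c_1^r$ for an absolute constant $c_1$. The ball has volume at most $(4\pi e\kappa/\sigma^2)^{r/2}$, so its probability is at most $e^{-r}$ for small $\kappa/\sigma^2$.

In case 2, Rudelson and Vershynin (2013, Corollary 2.4) give $\Pr(\|Oz-y\|<\sqrt r/2)\le2\exp(-cr/L^4)$ for every $y$, with an absolute $c>0$.

Averaging over the latent variable and comparing with (3) bounds $r$ in both cases. ∎

### A.3 Proof of Theorem 1

For $W\succeq0$, let $\operatorname{tail}(W)$ be its trace minus its $k$ largest eigenvalues, and let $\|W\|_1=\sum_{ij}|W_{ij}|$. Call $W$ *admissible* if $\operatorname{tail}(W)=1$ and $\|W\|_1\le4q$.

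**Step 1: a population bound.** Every admissible $W$ satisfies $\mathcal D(x^\top Wx<\kappa)<1/T$. Otherwise, apply Definition 1 to $A=\{x^\top Wx<\kappa\}$. It gives $\mathbb E[xx^\top\mid A]\succeq\kappa(I-\Pi)$ for a projection $\Pi$ of rank at most $k$. Then $\mathbb E[x^\top Wx\mid A]\ge\kappa\operatorname{tail}(W)=\kappa$, a contradiction.

**Step 2: a uniform sample bound.** Put $L=\lceil512q^2\ell^5/\kappa^2\rceil$. Consider all averages $\tilde W$ of $L$ matrices from $\{0\}\cup\{\pm4q\,e_ie_j^\top\}$. There are at most $(2d^2+1)^L\le e^{L\ell/2}$ of them. Define
$$A(\tilde W)=\{x:\|x\|_\infty\le\ell,\ x^\top\tilde Wx<3\kappa/4\}.$$
By (F1) and a union bound, all of them satisfy
$$\#\{t:x_t\in A(\tilde W)\}\le2T\,\mathcal D(A(\tilde W))+L\ell.\tag{4}$$

Given an admissible $W$, draw the $L$ matrices independently. Take $4q\operatorname{sign}(W_{ij})e_ie_j^\top$ with probability $|W_{ij}|/(4q)$, and zero with the remaining probability. For each $x$ with $\|x\|_\infty\le\ell$, Hoeffding's inequality gives
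$$\Pr\big(|x^\top(\tilde W-W)x|>\kappa/4\big)\le2e^{-\ell}\le1/T.$$

With Step 1, this yields $\mathbb E_{\tilde W}\mathcal D(A(\tilde W))\le2/T$. It also shows that each $x_t$ with $x_t^\top Wx_t<\kappa/2$ lies in $A(\tilde W)$ with probability at least $\frac12$. Averaging (4) over $\tilde W$, there are at most $2(4+L\ell)=n_0/2$ such rounds $t$.

Hence, for every $S$ of size $n\ge n_0$, the matrix $G=X^\top X/n$ has $\langle G,W\rangle\ge\kappa/4$ for all admissible $W$. It follows that every $W\succeq0$ satisfies
$$\tfrac4\kappa\langle G,W\rangle+\tfrac1{4q}\|W\|_1\ge\operatorname{tail}(W).\tag{5}$$
Indeed, either the second term suffices or a multiple of $W$ is admissible.

**Step 3: duality.** Let $P$ range over matrices with $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$. Let $E$ range over symmetric matrices with $|E_{ij}|\le1/(4q)$. Then
$$\max_P\langle P,W\rangle=\operatorname{tr}W-\operatorname{tail}(W),\qquad \max_E\langle E,W\rangle=\|W\|_1/(4q).$$
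By (5) and the minimax theorem over $\{W\succeq0:\operatorname{tr}W=1\}$,
$$\max_{P,E}\lambda_{\min}(4G/\kappa+P+E)\ge1.$$

This is a semidefinite program, so a feasible pair with value at least $7/8$ can be found in polynomial time. Let $U$ hold the eigenvectors of $P$ with eigenvalue above $\frac12$. There are at most $2k$ of them, and $P\preceq UU^\top+I/2$.

For $q$-sparse $v$ we have $v^\top Ev\le\|v\|_1^2/(4q)\le\|v\|^2/4$. Therefore
$$\tfrac4\kappa v^\top Gv+\|U^\top v\|^2\ge\tfrac18\|v\|^2.$$
Multiplying by $\kappa/4\le1$ gives the lower bound in (1). The upper bound follows from (F4), since $n_0\ge q^2$. ∎

### A.4 Proof of Lemma 1

**Size of the support.** Let $\tilde X$ stack $X/\sqrt n$ on top of $U^\top$, and let $\Pi_J$ project onto the span of its columns in $J$. Then
$$\langle\psi_j,(c,z)\rangle=-\big\langle\tilde Xe_j,\ (I-\Pi_J)(cy/\sqrt n,\ z)\big\rangle .$$
Thus $\psi_j=0$ for $j\in J$, and $\|\psi_j\|^2\le\Lambda$ for all $j$.

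The matrix $M$ has order at most $3k$. Each addition multiplies $\det M$ by more than $1+1/p\ge e^{1/(2p)}$. The total growth in one repetition is at most $(1+d\Lambda/\rho)^{3k}\le e^{6k\ell}$. So $|J'|\le12pk\ell$ in each repetition, and $|J|\le(\chi-1)p$ at the end. All vectors to which we apply (1) below are therefore $q$-sparse.

**Progress.** Fix $\theta$ and put $z=U^\top\theta$, so that $\|(1,z)\|^2\le5R^2$. In one repetition, let $v=\nabla f_z(\vartheta_J(z))$ and $\delta=f_z(\vartheta_J(z))-f_z(\theta)$. When the inner loop stops, Cauchy–Schwarz gives, for every $j\notin J'$,
$$p\,v_j^2\le\|(1,z)\|_M^2\le\|v_{J'}\|^2+5R^2\rho .$$

Since $v$ vanishes on $J$, the lower bound in (1) gives
$$2\mu\delta\le\|v_{\operatorname{supp}\theta}\|^2\le2\|v_{J'}\|^2+5R^2\rho .$$
By the upper bound in (1), the step $-v_{J'}/\Lambda$ decreases $f_z$ by at least $\|v_{J'}\|^2/(2\Lambda)$. The next value of $\delta$ is therefore at most
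$$\Big(1-\frac\mu{2\Lambda}\Big)\delta+\frac{5R^2\rho}{4\Lambda}.$$
Initially $\delta\le f_z(0)\le5R^2/2$. After $i_0$ repetitions, $\delta\le5R^2\rho/\mu$.

**Error.** Let $\Delta=\vartheta_J(z)-\theta$ for the final $J$. Since $\nabla f_z(\theta)=-X^\top(y-X\theta)/n$, we have
$$\delta\ge\tfrac\mu2\|\Delta\|^2-\mathcal L_y(\theta)\|\Delta\|.$$
Hence $\|\Delta\|\le2\mathcal L_y(\theta)/\mu+R\sqrt{10\rho}/\mu$. The last term is at most $1/T$. ∎

### A.5 Proof of Theorem 2

**Error after a refit.** Suppose the channel's corruption is at most $\Gamma$, and put $\mathcal L^\star=\mathcal L_y(\theta^\star)$. By (F3), (F4) and $q\le n\le T$,
$$\mathcal L^\star+\tfrac1T\le\ell\sqrt{2q\ell/n}+\tfrac{2\ell(\Gamma+q)}n+\tfrac1T\le5\ell^{3/2}\big(\sqrt{q/n}+\Gamma/n\big).$$

Let $J$ be returned by Pursuit$(y,s)$. Lemma 1 shows that the part of $\theta^\star$ outside $J$ has norm at most $2\mathcal L^\star/\mu+1/T$. The restriction of $\theta^\star$ to $J$ is feasible in the program defining $\hat\theta$. With the upper bound in (1), this gives
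$$\mathcal L_y(\hat\theta)\le\mathcal L^\star+\Lambda\big(2\mathcal L^\star/\mu+1/T\big)+1/T.$$

The vector $\Delta=\theta^\star-\hat\theta$ is $\chi s$-sparse and has norm at most $2R$. By the triangle inequality,
$$\mathcal L_0(\Delta)\le\mathcal L^\star+\mathcal L_y(\hat\theta)\le\tfrac{3\Lambda}\mu\big(\mathcal L^\star+\tfrac1T\big).$$
Apply Lemma 1 to $\Delta$, with $y=0$ and $p=\chi s$. It gives
$$\operatorname{dist}(\Delta,\mathcal V)\le\tfrac{7\Lambda}{\mu^2}\big(\mathcal L^\star+\tfrac1T\big)\le\epsilon .$$

**Confidence.** Write $\Delta=Qz^\star+\Delta^\perp$, with $\Delta^\perp$ orthogonal to $\mathcal V$. This decomposition is fixed at the refit. By (F2), $|\langle\Delta^\perp,x_t\rangle|\le\ell\epsilon$ at all later contexts. The new samples satisfy
$$y_i-\langle\hat\theta,x_i\rangle=\langle z^\star,\phi_i\rangle+\eta_i+\langle\Delta^\perp,x_i\rangle+\zeta_i .$$
There are at most $n$ of them, and $\log\det(V/\rho)\le2k\log(1+Td\ell^2/\rho)\le4k\ell$. Thus $\|\hat z-z^\star\|_V$ is at most the sum of four terms.

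- The ridge term is at most $\sqrt\rho\,\|z^\star\|\le1$.
- The noise term $\|\sum\omega_i\eta_i\phi_i\|_{V^{-1}}$ has square at most $\log\det(V/\rho)+2\ell\le6k\ell$ at all times. This is Theorem 1 of Abbasi-Yadkori et al. (2011), applied conditionally on the refit with failure probability $e^{-\ell}$.
- The term from $\Delta^\perp$ is at most $(\sum\omega_i\langle\Delta^\perp,x_i\rangle^2)^{1/2}\le\ell\sqrt n\,\epsilon$.
- The corruption term is at most $\sum\omega_iu_i|\zeta_i|\le\alpha\Gamma$.

The prediction error at $x_t$ is at most $\ell\epsilon+\|\hat z-z^\star\|_V\|Q^\top x_t\|_{V^{-1}}$. This proves part 1.

**Cumulative width.** Between two refits,
$$\sum_i\min\{1,\omega_iu_i^2\}\le2\sum_i\log(1+\omega_iu_i^2)=2\log\det(V/\rho)\le8k\ell.$$
So at most $8k\ell$ samples have $\omega_iu_i^2>1$, and each has radius at most one. The other samples satisfy $u_i\le\alpha+\omega_iu_i^2/\alpha$, so their $u_i$ sum to at most $9\ell\sqrt{kn}$.

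The radii in this period therefore sum to at most
$$8k\ell+n\ell\epsilon+9\ell\sqrt{kn}\big(4\sqrt{k\ell}+\ell\sqrt n\,\epsilon+\alpha\Gamma\big)\le11D\ell^2\sqrt{kqn}+10\ell^2(D\sqrt k+k)\Gamma .$$
Sum over the at most $\ell$ doubling values $n\le n'$, and add $n_0$ for the initial samples. ∎

## Appendix B. Proofs of the Known-Corruption Guarantees

### B.1 Proofs of Lemma 2 and Theorem 3

Let $\tau$ be the number of active rounds. Activity and $\lambda_t$ are determined before $x_t$. Comparison with an optimal benchmark rule gives
$$\mathbb E[\max_aF_t(a)\mid\mathcal F_{t-1}]\ge(V^{\rm UB}-Z\lambda_t^\top B)/T.$$
Hence
$$\operatorname{Reg}(T)\le\mathbb E\Big[\sum_tg_t+V^{\rm UB}\Big(1-\frac\tau T\Big)-Z\sum_{t\le\tau}\lambda_t^\top\Big(b^0(a_t,x_t)-\frac BT\Big)\Big].$$

Replacing $b^0$ by the observed consumption changes the expectation by at most $\mathbb E\,C$. The prices are exponential weights over $m$ resources and a zero option, with payoffs in $[-1,1]$. After the replacement, the last sum is therefore at least
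$$\max\{0,\max_i\Xi_{\tau+1,i}\}-2\sqrt{T\log(m+1)}.$$
If $\tau<T$, some resource has $\Xi_{\tau+1,i}>B_i(1-\tau/T)-1$. Since $ZB_i\ge V^{\rm UB}$, Lemma 2 follows.

For Theorem 3, reward channels carry corruption at most $\Gamma$ and consumption channels at most $\Gamma/Z$. Theorem 2 gives $|\hat F_t(a)-F_t(a)|\le w_t(a)$, so optimism gives $g_t\le2w_t(a_t)$. Apply (2) and Lemma 2. ∎

### B.2 Proof of Theorem 4

The assumed range implies $N\ge s$. Fix one channel of one action, and let $C'$ be its total absolute corruption. Write $\Delta_\theta=\theta-\theta^\star$. Let $e_\theta(x)\in[-2,2]$ be expert $\theta$'s prediction minus the clean mean. Then
$$\min\{1,|\langle\Delta_\theta,x\rangle|\}\le|e_\theta(x)|\le|\langle\Delta_\theta,x\rangle|.$$

Let $\theta^\circ$ be the net point nearest to $\theta^\star$. By (F2), $|e_{\theta^\circ}(x_t)|\le1/T$. Its loss on any set of samples is thus within $3$ of the loss of the clean mean.

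**Step 1: curvature.** We have $\|\Delta_\theta\|\le2/\sqrt\kappa$. On the event $|\langle\Delta_\theta,x\rangle|\le\ell\|\Delta_\theta\|$, it follows that $e_\theta^2\ge\kappa\langle\Delta_\theta,x\rangle^2/(4\ell^2)$. The complement contributes at most $2\ell^2e^{-\ell}\|\Delta_\theta\|^2\le\kappa\|\Delta_\theta\|^2/2$ to $\mathbb E\langle\Delta_\theta,x\rangle^2$. Hence
$$\mathbb E\,e_\theta^2\ge4\nu\|\Delta_\theta\|^2,\qquad \nu=\kappa^2/(32\ell^2).$$

Apply (F1) to $e_\theta^2/4$ on the $N$ warm-start samples, with $u=3s\ell$ and a union over $\mathcal N$. At all later times, summing over the channel's samples,
$$\tfrac12\textstyle\sum e_\theta^2\ge\nu N\|\Delta_\theta\|^2-6s\ell.$$

**Step 2: excess loss.** For any predictable sequence $e_i$, the process $\exp(\frac12\sum e_i\eta_i-\frac18\sum e_i^2)$ is a supermartingale. So, except with probability $e^{-u}$,
$$2\textstyle\sum e_i\eta_i\le\frac12\sum e_i^2+4u\qquad\text{at all times}.\tag{6}$$

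The loss of $\theta$ exceeds that of the clean mean by $\sum e_\theta^2-2\sum e_\theta(\eta+\zeta)$. Use (6) with $u=3s\ell$, (F4) with $q=2s$, and Step 1. After the warm start, every $\theta\in\mathcal N$ satisfies
$$L_t(\theta)-L_t(\theta^\circ)\ge\nu N\|\Delta_\theta\|^2-4\ell(C'+2s)\|\Delta_\theta\|-21s\ell\ge\tfrac12\nu N\|\Delta_\theta\|^2-\Psi,\tag{7}$$
where
$$\Psi=21s\ell+\frac{8\ell^2(C'+2s)^2}{\nu N}=\widetilde O\big(s+C'^2/N\big).$$

**Step 3: predictions stay close.** Let $\pi_t$ be the normalized expert weights. By (7), the experts with $\frac12\nu N\|\Delta_\theta\|^2>\Psi+24s\ell$ have total weight at most $|\mathcal N|e^{-3s\ell}\le\rho$. Thus $\mathbb E_{\pi_t}\|\Delta_\theta\|=\widetilde O(\sqrt{\Psi/N})$.

The weights are fixed before $x_t$. By Jensen's inequality and Assumption 2, the ratio $\mathbb E_{\pi_t}|\langle\Delta_\theta,x_t\rangle|/\mathbb E_{\pi_t}\|\Delta_\theta\|$ has conditional exponential moment at most $2$. As in (F2), it is at most $\ell$. The error $\hat e_t$ of the averaged prediction therefore satisfies
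$$|\hat e_t|=\widetilde O(\sqrt{\Psi/N}).$$

**Step 4: cumulative squared error.** The function $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$. The standard potential argument (Cesa-Bianchi and Lugosi 2006, Chapter 3) bounds the learner's loss after the warm start, minus that of $\theta^\circ$, by $8\log(1/\pi_{KN+1}(\theta^\circ))$. By (7), this is at most $16s\ell+\Psi$.

Expand the squares and apply (6) to $\hat e_t$ with $u=\ell$. Summing over the channel's samples after the warm start,
$$\tfrac12\textstyle\sum\hat e_t^2\le O(s\ell)+\Psi+2C'\max_t|\hat e_t|=\widetilde O\big(s+C'^2/N\big).\tag{8}$$

Across actions, the values $C'$ sum to at most $C$ for rewards and at most $C/Z$ for each resource. Over active rounds after the warm start, we conclude that
$$\mathcal E:=\mathbb E\sum_t\big(\hat F_t(a_t)-F_t(a_t)\big)^2=\widetilde O\big(h^2mKs+m\,\mathbb E\,C^2/N\big).$$
The failure event adds at most $4h^2$ to this expectation.

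**Step 5: regret.** Fix a round. Let $p_a$ be the sampling probabilities and $a^\star$ a maximizer of $F_t$. Put $\delta_a=\hat F_t(\hat a)-\hat F_t(a)$ and $\varepsilon_a=\hat F_t(a)-F_t(a)$. The expected gap equals
$$\textstyle\sum_ap_a\delta_a+\sum_ap_a\varepsilon_a-\varepsilon_{a^\star}-\delta_{a^\star}.$$

The first sum is at most $K/\gamma$. By the AM–GM inequality, the next two terms total at most
$$\gamma\sum_ap_a\varepsilon_a^2+\frac1{2\gamma}+\frac1{2\gamma p_{a^\star}}.$$
Also $1/p_{a^\star}\le K+1+\gamma\delta_{a^\star}$. The expected gap is thus at most $3K/\gamma+\gamma\sum_ap_a\varepsilon_a^2$, as in Foster and Rakhlin (2020). Including the warm start,
$$\mathbb E\sum_tg_t\le4hKN+\frac T{hN}\,\mathcal E.\tag{9}$$

Finally, $msT/N\le N$ and $C\le N+TC^2/N^2$. Lemma 2 completes the proof. ∎

### B.3 Proof of Corollary 1

For the first claim, take $N=\lceil\max\{\sqrt{msT},(mT\Gamma^2/K)^{1/3}\}\rceil$. If $KN>T$, the bound $\operatorname{Reg}(T)\le T$ suffices.

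For the second claim, let $\widetilde O$ also hide polynomials in $K,m,s,Z$. Put
$$N=\lceil(T\Gamma^2)^{1/3}\rceil,\qquad \delta=3\ell^{3/2}\Gamma/N,\qquad b=16s\delta/\kappa.$$
We may assume $KN\le T$, $b\ell\le1$ and $N\ge512s^2\ell^5/\kappa^2$. Otherwise $T$ itself is within the claimed bound.

Let $X,y$ be a channel's warm-start data. Since $\Gamma\ge\sqrt N$, (F2) and (F3) show that $\theta^\star$ satisfies the constraint
$$\|X^\top(y-X\theta)/N\|_\infty\le\delta.$$
Let $\tilde\theta$ minimize $\|\theta\|_1$ under this constraint, as in Candès and Tao (2007). Then $\Delta=\tilde\theta-\theta^\star$ satisfies $\|\Delta\|_1\le2\sqrt s\,\|\Delta\|$.

Hoeffding's inequality, with coordinates truncated at $\ell$, puts every entry of $X^\top X/N$ within $\kappa/(8s)$ of its mean. Hence
$$\frac\kappa{8s}\|\Delta\|_1^2\le\frac\kappa2\|\Delta\|^2\le\frac1N\|X\Delta\|^2\le2\delta\|\Delta\|_1,$$
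so $\|\Delta\|_1\le b$.

Replace step 2 of Algorithm 2 by exponentiated gradient on the squared loss, over the $\ell_1$-ball of radius $b$ around $\tilde\theta$. Clip its predictions to $[0,1]$ when forming scores. Its prediction errors are at most $2b\ell\le2$, and its gradient entries are at most $6\ell$. Its regret against $\theta^\star$ is therefore $\widetilde O(b\sqrt T)$.

As in (8), $\mathcal E=\widetilde O(1+b\sqrt T+b\Gamma)=\widetilde O(\Gamma^2/N)$. Apply (9) and Lemma 2. ∎

## Appendix C. Proof of the Unknown-Corruption Guarantee

Let $\bar w_t^j=\max_{a\in\mathcal A^j}w_t^j(a)\le h$. All sums below run over active rounds. The bound (2) does not require valid intervals, so every layer satisfies
$$\sum_{t:\,j_t=j}\bar w_t^j\le\mathcal W_0+\mathcal W_1\Gamma_0\le2\mathcal W_1\Gamma_0 .$$

Layer $j$ is drawn with probability between $2^{-j-1}$ and $2^{-j}$. Both $\bar w_t^j$ and $\max_ac_t(a)\le h$ are fixed before the draw. By (F1) with $u=\ell$, every layer satisfies
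$$\sum_{t:\,j_t=j}\max_ac_t(a)\le2^{1-j}C_Z+h\ell,\qquad \sum_t\bar w_t^j\le2^{j+2}(2\mathcal W_1\Gamma_0+h\ell)\le12\cdot2^j\,\mathcal W_1\Gamma_0 .$$

Let $j^\star$ be the least $j\ge0$ with $2^j\ge4C_Z/\Gamma_0$. Then $2^{j^\star}\le1+8C_Z/\Gamma_0$. Also $j^\star\le\bar j$, because $C_Z\le hT$. Every layer $j\ge j^\star$ receives corruption at most $\Gamma_0$, so its intervals are valid by Theorem 2.

By downward induction, $\mathcal A^j$ contains a maximizer of $F_t$ for each $j\ge j^\star$. Every action in such an $\mathcal A^j$ then has gap at most $4\bar w_t^j$. The sets are nested, so $a_t\in\mathcal A^{\max\{j_t,j^\star\}}$. Therefore
$$\sum_tg_t\le4\sum_t\bar w_t^{j_t}+4\sum_t\bar w_t^{j^\star}\le8(\bar j+1)\mathcal W_1\Gamma_0+48\mathcal W_1(\Gamma_0+8C_Z).$$

Since $\mathcal W_1\Gamma_0=\mathcal W_0+2h\ell\mathcal W_1$ and $C\le C_Z$, Lemma 2 gives Theorem 5. ∎

## Appendix D. Proofs of the Lower Bounds

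Take $B_i=T$ and zero consumption. Regret is then the expected sum of reward gaps.

### D.1 Proof of Theorem 6, Part 1

**Contexts.** Let $x=\frac14(1,\xi,u)$, where $\xi$ is a uniform sign. If $\xi=-1$, then $u$ is uniform on $\{\pm1\}^r$. If $\xi=1$, then $u$ is uniform on $\{\pm e_1,\dots,\pm e_r\}$.

The second-moment matrix is diagonal with entries at least $1/32$. For a unit vector $v$, we have $|\langle v,x\rangle|\le(\sqrt2+|Y|)/4$, where $Y$ is $1$-sub-Gaussian. So
$$\mathbb E\,e^{|\langle v,x\rangle|}\le e^{\sqrt2/4}(2\sqrt e)^{1/4}<2,$$
and Assumption 2 holds.

**Instances.** Rewards are noiseless, and $\epsilon=1/(16r)$. In the base instance, action 1 pays $\frac12$ and every other non-null action pays $\frac38+\frac\xi8-\epsilon$.

For $a\ge2$ and $j\le r$, instance $(a,j)$ adds $2\epsilon u_j$ to the reward of action $a$. Its adversary resets that reward to the base value whenever the cost $2\epsilon|u_j|$ fits in the remaining budget $\Gamma$.

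**Some instance is cheap to hide.** Let $\mathcal R$ be the regret on the uncorrupted base instance, and suppose $\mathcal R\le rK\Gamma/16$. Put $\Gamma'=\min\{\Gamma,T/(128r^2)\}$. If $\mathcal R>rK\Gamma'/16$, then $\Gamma'<\Gamma$ and $\mathcal R>T/(1024r^2)$, as required. So assume $\mathcal R\le rK\Gamma'/16$.

On the base run, define
$$C_{a,j}=2\epsilon\sum_{t:\,a_t=a}|u_{t,j}|.$$
A play of an action $a\ge2$ adds $2\epsilon\|u_t\|_1$ to $\sum_{a,j}C_{a,j}$. When $\xi=-1$, this amount is $\frac18$ and the gap exceeds $\frac14$. When $\xi=1$, it is $2\epsilon$ and the gap is $\epsilon$. Hence
$$\sum_{a,j}\mathbb E\,C_{a,j}\le2\mathcal R\le r(K-1)\Gamma'/4.$$
By Markov's inequality, some pair $(a,j)$ has $C_{a,j}\le\Gamma'$ with probability at least $\frac34$.

**Regret on that instance.** Couple the two runs through the contexts and the learner's randomness. When $C_{a,j}\le\Gamma'$, the adversary hides every difference, so the runs coincide. Action $a$ is then played at most $\Gamma'/(2\epsilon)\le T/(16r)$ times at the context $(\xi,u)=(1,e_j)$.

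That context has probability $1/(4r)$. By Chebyshev's inequality and $T\ge32r$, it occurs at least $T/(8r)$ times with probability at least $\frac12$. At that context, every other action loses at least $\epsilon$. The regret is therefore at least
$$\frac14\cdot\epsilon\cdot\frac T{16r}=\frac T{1024r^2}.\qquad∎$$

### D.2 Proof of Theorem 6, Part 2

Put $b=\lfloor\log_2K\rfloor-1$. If $s<2(b+1)$, use intercept-only means and the $\Omega(\sqrt{KT})$ bound for Bernoulli bandits (Auer et al. 2002).

Otherwise, put $p=s-b-1\ge s/2$ and $\delta^2=2^b/(200T\log K)$. Let $x=\frac14(1,\xi,u)$, with $\xi\in\{\pm1\}^b$ and $u\in\{\pm1\}^p$ independent and uniform. Assumption 2 holds as above.

For each $v\in\{\pm1\}^b$, draw $\sigma_v$ uniformly from $\{\pm1\}^p$. Create two actions with Bernoulli rewards of means
$$\frac12+\frac{\langle v,\xi\rangle}{8(b+1)}\pm\delta\langle\sigma_v,u\rangle .$$
Any remaining actions pay zero. The bound on $T$ gives $\delta p\le1/(8(b+1))$, so the displayed means lie in $[\frac14,\frac34]$.

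Let $\iota_t$ be the sign of the played action if it belongs to the pair $v=\xi_t$, and zero otherwise. The gap in round $t$ is at least
$$\delta\big(|\langle\sigma_{\xi_t},u_t\rangle|-\iota_t\langle\sigma_{\xi_t},u_t\rangle\big).$$
By Khintchine's inequality, $\mathbb E|\langle\sigma_{\xi_t},u_t\rangle|\ge\sqrt{p/2}$.

The relative entropy of a reward with respect to its law at $\delta=0$ is at most $\frac{16}3\delta^2\max_v\langle\sigma_v,u_t\rangle^2$. Since $\mathbb E\exp(\langle\sigma_v,u_t\rangle^2/(4p))\le\sqrt2$, this maximum has mean at most $4p\log K$. The mutual information between $\sigma$ and the observed history is therefore at most $22T\delta^2p\log K$.

Let $\hat\sigma_v$ be the posterior mean before round $t$. Independence of the signs and Pinsker's inequality give
$$2^{-b}\sum_v\mathbb E\|\hat\sigma_v\|^2\le2^{-b}\cdot44T\delta^2p\log K\le p/4 .$$
Hence $\mathbb E\,\iota_t\langle\sigma_{\xi_t},u_t\rangle\le\mathbb E|\langle\hat\sigma_{\xi_t},u_t\rangle|\le\sqrt p/2$. The regret, averaged over $\sigma$, is at least $T\delta\sqrt p/5=\Omega(\sqrt{KsT/\log K})$. ∎

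### D.3 Proof of Corollary 2

Apply part 1 of Theorem 6 with $r=\min\{k-2,\lfloor(T/(K\Gamma))^{1/3}\rfloor\}$, omitting $k-2$ when the defect is unrestricted. Then $T/r^2\ge rK\Gamma$, which gives the lower bound
$$\Omega\big(\min\{kK\Gamma,\ T^{1/3}(K\Gamma)^{2/3}\}\big).$$
Part 2 of Theorem 6 supplies the clean terms. Its law has defect $O(\log T)$ by Proposition 1.

The upper bound in part 1 is Corollary 1, and the one in part 3 is Theorem 3. For part 2, use Corollary 1 when $k>(T/\Gamma)^{1/3}$. Otherwise $\Gamma\ge T^{4/7}$ implies $\sqrt{kT}\le\Gamma$ and $k^3\le\Gamma$, so Theorem 3 gives $\widetilde O(k\Gamma)$.

For part 4, apply part 1 of Theorem 6 with $r=\lceil16N/\Gamma\rceil\le17N/\Gamma\le17\sqrt T$. Its first alternative is excluded, because $rK\Gamma/16\ge KN$. ∎
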